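\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rp}{R_n^{\mathrm{prop}}}
\newcommand{\Rd}{R_n^{\mathrm{dens}}}
\newcommand{\Rl}{R_n^{\mathrm{lab}}}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\arcsinh}{arcsinh}

\title{The Minimax Exponent for Recovering Disjoint Clusters from Gaussian Noise: Ellipsoids, complex intersections \& unknown shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal Ellipsoid Analysis models a cluster as a noisy sample from an ellipsoidal surface, on the grounds that reliable clustering needs restricted shapes. We determine how the shapes govern the attainable accuracy. Let latent points have an unknown distribution on $k$ fixed disjoint compact subsets of $\R^p$, and let them be observed with fixed Gaussian noise. The largest $\kappa$ for which cluster proportions and densities can be estimated with error $n^{-(\kappa-o(1))/\log\log n}$ is shown to be the level at which the sublevel sets of Siciak's extremal function join two clusters in $\C^p$. When the convex hulls are disjoint, the exponent for excess misclassification is $2\kappa$. For semialgebraic clusters, proportions are estimable at rate $n^{-1/2}$ if the complexified clusters are disjoint, and at no polynomial rate otherwise. For ellipsoids with $p\ge2$, the first case occurs only when all are concentric dilates of one another. We compute $\kappa$ explicitly for ellipses and spheres. Under a lower bound on the latent mass, the exponent is attained with unknown connected shapes and known noise, and also with unknown ellipsoids and unknown noise covariance. When the noise variance is $\tau/\log n$, a weighted form of the same construction gives the best polynomial rate for the proportions.
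\end{abstract}
{\bf Keywords:} Clustering, Nonparametric Mixtures, Minimax Rates, Ellipsoids, Pluripotential Theory.

\section{Introduction}
A clustering model has to leave room for curved and elongated groups while still making the groups estimable. \citet{paul} propose one compromise, Principal Ellipsoid Analysis (PEA): each cluster consists of noisy observations of points on part of an ellipsoid, and the positions of those points are left free. They argue that some restriction on shape is necessary for reliable estimation. Their theorems concern convergence to the population optimum of the PEA loss. This leaves open the question behind the proposal: given the shapes, how accurately can the clusters that generated the data be recovered?

Much is known about recovering the shapes. A single ellipsoid can be fitted consistently under Gaussian noise \citep{mkv}. The equations of an algebraic set can be estimated at rate $n^{-1/2}$ when the Gaussian covariance is known \citep{gmss}, and the radius of a sphere can be estimated almost as fast under unknown noise with independent coordinates \citep{cg}. However, the noisy clusters overlap. Their shapes do not tell us their sizes or the best way to label a point.

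Recovering the clusters is a problem about nonparametric mixtures. Identifiability and consistency are treated by \citet{adxr} and \citet{ay}, and mixtures concentrated near affine spaces by \citet{cn}. The closest result to ours is due to \citet{at}. For two sufficiently separated intervals on the line, they show that the sample size needed for accuracy $\epsilon$ is $(1/\epsilon)^{\Theta(\log\log(1/\epsilon))}$. Their bounds leave the constant in the exponent undetermined, and this constant is where the shapes enter.

We find the constant for all disjoint compact shapes, in any fixed dimension and for any fixed number of clusters. It is determined by a number $\kappa$, the height of the lowest pass between two clusters in a landscape over $\C^p$. The main results are these.
\begin{itemize}
\item With known shapes and known Gaussian noise, the minimax risk $R_n$ for the proportions, or for the cluster densities, satisfies
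\[\limsup_{n\to\infty}\frac{\log\log n}{\log n}\log R_n=-\kappa\]
(Theorem \ref{main}). The limit exists for convex bodies, ellipses, spheres and almost all configurations of ellipsoids. For clusters with disjoint convex hulls, excess misclassification has exponent $2\kappa$ (Theorem \ref{labels}).
\item When the noise variance is $\tau/\log n$, the best polynomial exponent for the proportions has a variational formula of the same kind (Theorem \ref{small}).
\item For semialgebraic shapes and fixed noise, a polynomial rate is possible exactly when no two complexified shapes meet. For ellipses and spheres, $\kappa$ can be read from the complex intersection points (Theorem \ref{geom}).
\item Under a lower bound on the latent mass, the exponent is attained without knowing the shapes or their number, provided they are connected, lie in a known ball, and the noise is known. For a known number of ellipsoids with parameters in a compact set, the noise covariance may be unknown too (Theorem \ref{adapt}).
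\end{itemize}

Several of our tools are classical. Lower bounds by polynomial approximation and moment matching follow \citet{lns}, \citet{cl} and \citet{wy}. The duality between linear estimators and two-point bounds goes back to \citet{dl}; see also \citet{pw}. The link between approximation rates and the extremal function is the Bernstein--Walsh--Siciak theory \citep{s62,s82}, and piecewise constant targets in one variable were studied by \citet{fuchs}.

Section \ref{motiv} revisits the example used to motivate PEA, and Section \ref{setup} defines the risks and estimators. Section \ref{theory} develops the theory for general shapes. Section \ref{ell} treats ellipsoids and unknown shapes, and Section \ref{con} concludes. Three proofs are placed in the Appendix.

\section{Motivating Example}\label{motiv}
The example of \citet{paul} has two clusters: the arc $(4\cos\theta,3\sin\theta)$, $\pi/4\le\theta\le3\pi/4$, and its translate by $(0,2)$. Suppose that we know both arcs and the Gaussian noise, but not the distribution along the arcs. We only wish to estimate the fraction of points that come from the upper arc.

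A horizontal line separates the arcs, so one might expect the rate $n^{-1/2}$. In fact the minimax risk is
\[n^{-(\kappa+o(1))/\log\log n},\qquad \kappa=\arccosh\frac{10+3\sqrt2}{6-3\sqrt2}\approx2.78 .\]
The obstruction comes from the two points where the full ellipses cross, although neither point belongs to either arc.

The crossing need not be real. Two disjoint circles of radius $r$ with centers $D>2r$ apart meet at two complex points, and these give $\kappa=\arccosh(D/2r)$. For the solid discs the exponent is only $\frac12\log(D/2r)$. Two concentric circles have no common point in $\C^2$, and their proportions are estimable at rate $n^{-1/2}$, however close the radii are. These claims are verified in Section \ref{alg}.

\section{Cluster Recovery}\label{setup}
\subsection{Problem Formulation}
The following assumption is in force throughout.
\begin{itemize}
\item[A1] $K_1,\dots,K_k$, $k\ge2$, are fixed, nonempty, pairwise disjoint compact subsets of $\R^p$.
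\end{itemize}
Let $K=\bigcup_jK_j$. We observe $n$ independent copies of
\[X=Z+\varepsilon,\qquad Z\sim G,\quad \varepsilon\sim\mathcal N(0,\Sigma),\]
where $Z$ and $\varepsilon$ are independent, $\Sigma$ is positive definite, and $G$ is an unknown probability measure on $K$. Write $\phi$ for the noise density. Cluster $j$ has proportion $\pi_j=G(K_j)$ and unnormalized density $f_j=(G|_{K_j})*\phi$. The density of $X$ is $f=\sum_jf_j$.

We study the minimax risks for proportions, densities and labels:
\begin{gather*}
\Rp=\inf_{\hat\pi}\sup_G\E\max_j|\hat\pi_j-\pi_j|,\qquad
\Rd=\inf_{\hat f}\sup_G\E\sum_j\|\hat f_j-f_j\|_1,\\
\Rl=\inf_{\hat c}\sup_G\E\int\Big(\max_jf_j(x)-f_{\hat c(x)}(x)\Big)dx .
\end{gather*}
The last integral is the probability that the rule $\hat c$ mislabels a new point, minus that of the Bayes rule. Here the estimators may use the $K_j$ and $\Sigma$. Clearly $\Rp\le\Rd$.

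We put $\ell_n=\log n/\log\log n$ and $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. The supremum norm on a set $S$ is $\|\cdot\|_S$, and $S^\delta$ is the closed $\delta$-neighborhood of $S$ in $\R^p$. Balls $B(x,r)$ are closed. The number $M$ bounds the diameter of $K^1$ and the norms of its points. Positive constants $c,C$ may change between occurrences, and do not depend on $n$, $G$ or the degree $m$.

\subsection{Estimation}
When the shapes are known, we use the maximum likelihood estimator (MLE) of \citet{kw} over all probability measures on $K$. We then take $\hat f_j=(\hat G|_{K_j})*\phi$ and $\hat c=\arg\max_j\hat f_j$. When they are unknown, Algorithm \ref{algo} first encloses them in a slightly larger set. Estimating a latent support by deconvolution is an idea found in \citet{kol}. We will see that even a very slowly converging enclosure costs nothing in the exponent.

\begin{algorithm}[ht]
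\caption{Cluster recovery with unknown shapes}\label{algo}
\begin{algorithmic}
\State \textbf{Input}: $X_1,\dots,X_n$, $\Sigma$, and a ball containing $K$. Set $r=1/\log\log n$.
\State \textbf{Step 1}: Compute an MLE $\tilde G$ over probability measures on the ball.
\State \textbf{Step 2}: Let $\hat K$ be the union of the balls $B(x,3r)$ for which $\tilde G(B(x,2r))\ge(\log n)^{-1/4}$.
\State \textbf{Step 3}: Compute an MLE $\hat G$ over probability measures on $\hat K$.
\State \textbf{Output}: $\hat f_j=(\hat G|_{\hat K_j})*\phi$ for each connected component $\hat K_j$ of $\hat K$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{theory}
\subsection{A Short Exposition on Extremal Functions}
A general reference for this material is \citet{klimek}. The Siciak extremal function of a compact set $S\subset\R^p$ is
\[g_S(z)=\sup\Big\{\tfrac1m\log|P(z)|:\ m\ge1,\ \deg P\le m,\ \|P\|_S\le1\Big\}\in[0,\infty],\qquad z\in\C^p,\]
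where $P$ ranges over complex polynomials. We do not regularize it. Wherever it is finite, $|P(z)|\le e^{mg_S(z)}\|P\|_S$ for $\deg P\le m$. For example, $g_{[-1,1]}(x)=\arccosh|x|$ for real $|x|\ge1$.

The sets $L_t=\{g_K\le t\}$ are compact. They decrease to $K$ as $t\downarrow0$, since compact subsets of $\R^p$ are polynomially convex. We say that $L_t$ \emph{splits} if it is a disjoint union of $k$ compact sets containing $K_1,\dots,K_k$, respectively. Equivalently, no connected component of $L_t$ meets two clusters. Writing $g_j=g_{K_j}$, define
\begin{equation}\label{kappa}
\kappa=\sup\{t>0:L_t\text{ splits}\}\in(0,\infty],\qquad
\bar\kappa=\min_{i\ne j}\inf_{z\in\C^p}\max\{g_i(z),g_j(z)\}.
\end{equation}
Both are invariant under invertible real affine maps. For fixed known noise we may therefore take $\Sigma=I$.

We use three classical theorems. The first two are in Chapter III of \citet{gamelin}.

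\medskip\noindent\textbf{Theorem} (Shilov): In a commutative unital complex Banach algebra, the indicator of any open and closed subset of the character space is the Gelfand transform of an idempotent.

\medskip\noindent\textbf{Theorem} (Rossi): Let $O$ be a nonempty relatively open subset of the polynomial hull of a compact set $S\subset\C^d$, with $\overline O\cap S=\emptyset$. For every polynomial $F$, the maximum of $|F|$ on $\overline O$ is attained on the relative boundary of $O$.

\medskip\noindent\textbf{Theorem} \citep{sad}: If $S$ is compact and non-pluripolar in an irreducible algebraic set $V\subset\C^p$, then $g_S$ is locally bounded on $V$.

\subsection{Separating the Clusters by Analytic Functions}
We need to approximate the indicators $\one_{K_j}$ by analytic functions of limited growth. Two scales of spaces $\A_0\subset\A_1\subset\cdots$ will be used, each with seminorms $|\cdot|_m$ and a number $b$.
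\begin{itemize}
\item \emph{Polynomial scale}, for fixed noise. $\A_m$ is the space of polynomials of degree at most $m$, $|\cdot|_m=0$, and $b=\infty$.
\item \emph{Gaussian scale}, for small noise. Fix $\tau>0$, let $d(\zeta)$ be the distance from $\zeta\in\C^p$ to $K$, and put $Q=(\tau+d^2)/2$. Then $\A_m$ consists of the entire functions with $|W|_m=\sup_{\C^p}|W|e^{-mQ}<\infty$, and $b=\tau/2$.
\end{itemize}
In either scale let $\|W\|_m=\max\{\|W\|_K,|W|_m\}$, so that $\|WW'\|_{m+m'}\le\|W\|_m\|W'\|_{m'}$. Define
\begin{align*}
L_t&=\{z\in\C^p:|W(z)|\le e^{tm}\|W\|_m\text{ for all }m\text{ and all }W\in\A_m\},\\
E_m&=\max_j\inf_{W\in\A_m}\max\{\|W-\one_{K_j}\|_K,\ |W|_m\},
\end{align*}
and define $\kappa$ from $L_t$ as in \eqref{kappa}, with $\sup\emptyset=0$. In the polynomial scale this agrees with the earlier definition. Outside this subsection and Appendix \ref{appA}, the Gaussian versions are written $E_m^\tau$ and $\kappa_\tau$.

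One simple observation will be used repeatedly. Suppose that $z\in L_t$, that $K'$ is a union of clusters, and that a polynomial $h$ vanishes on $K\setminus K'$ but not at $z$. Applying the definition of $L_t$ to $hU^l$ and letting $l\to\infty$ gives
\begin{equation}\label{drop}
|U(z)|\le e^{tm}\max\{\|U\|_{K'},|U|_m\}\qquad(U\in\A_m).
\end{equation}

In the polynomial scale, the next result is a form of the Bernstein--Walsh--Siciak theorem. We give a proof that covers both scales.

\begin{thm}\label{approx}
In either scale, $\limsup_m m^{-1}\log E_m=-\min\{\kappa,b\}$.
\end{thm}
\begin{proof}
Fix $0<t<b$. Let $\mathcal B$ consist of the functions $u=\sum_{m\ge0}W_m|_K$ with $W_m\in\A_m$ and $\sum_ma_m<\infty$, where $a_m=e^{tm}\|W_m\|_m$. Let the norm of $u$ be the infimum of $\sum_m a_m$ over such representations. This norm dominates $\|\cdot\|_K$, and each $\A_m$ is complete. Hence $\mathcal B$ is a commutative unital Banach algebra.

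The partial sums $S_m=W_0+\dots+W_m$ satisfy
\begin{equation}\label{partial}
e^{tm}\|u-S_m\|_K\to0,\qquad e^{tm}|S_m|_m\to0.
\end{equation}
Indeed, the first quantity is at most $\sum_{i>m}a_i$. The second is zero in the polynomial scale, and at most $\sum_{i\le m}a_ie^{-(b-t)(m-i)}$ in the Gaussian scale.

We claim that the character space of $\mathcal B$ is $L_t$. The series $\sum_m W_m$ converges uniformly on $L_t$. If $u=0$, then $e^{tm}\|S_m\|_m\to0$ by \eqref{partial}, so its sum is zero. Thus each $z\in L_t$ defines a character, continuously in $z$.

Conversely, let $\chi$ be a character, and let $z$ be the vector of its values on the coordinate functions. Then $\chi(W|_K)=W(z)$ for polynomials $W$. This extends to all $W\in\A_m$ in the Gaussian scale, because the Taylor series of $W$ converges in $\|\cdot\|_{m+1}$. To see that, choose $\rho>1$ with $m\rho^2<m+1$; by Cauchy's estimate, the homogeneous part of degree $l$ is at most $C\rho^{-l}e^{m(\rho|\zeta|+M)^2/2}$. Characters have norm one, so $z\in L_t$. This proves the claim.

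If $L_t$ splits, Shilov's theorem shows that every $\one_{K_j}$ belongs to $\mathcal B$. Then \eqref{partial} gives $E_m=o(e^{-tm})$. Conversely, if $\sum_m e^{tm}E_m<\infty$, telescoping nearly optimal approximants shows that $\one_{K_j}\in\mathcal B$. The Gelfand transforms of these idempotents are continuous, take only the values $0$ and $1$, and sum to one. They therefore split $L_t$.

Finally, in the Gaussian scale $|W|_m\ge e^{-bm}\|W\|_K$, so $E_m\ge e^{-bm}/2$. These three facts prove the theorem.
\end{proof}

We have two ways to replace the upper limit by a limit. First, in the polynomial scale, $1\le|P(z)-1|+|P(z)|$ gives $1\le E_m(e^{mg_i(z)}+e^{mg_j(z)})$ whenever $i\ne j$ and both exponents are finite. Hence
\begin{equation}\label{easy}
E_m\ge\tfrac12e^{-m\bar\kappa}\qquad(m\ge1).
\end{equation}
So $\kappa\le\bar\kappa$, and the limit exists if $\kappa=\bar\kappa$. The second way is a transversality condition.
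\begin{itemize}
\item[A2] Each $K_j$ lies in a set $V_j=\{h_{j1}=\dots=h_{jc_j}=0\}\subset\C^p$ on which $g_j$ is finite and continuous. Here the $h_{ji}$ are polynomials, and $c_j=0$ is allowed. At each $z\in\C^p$, the differentials $dh_{ji}(z)$, taken over all $i$ and all $j$ with $z\in V_j$, are linearly independent.
\end{itemize}
With $V_j=\C^p$, this includes all clusters whose extremal functions are continuous on $\C^p$, such as convex bodies. It also includes almost all configurations of ellipsoids, by Theorem \ref{geom}.

\begin{thm}\label{limit}
Under A2, $m^{-1}\log E_m\to-\min\{\kappa,b\}$ in either scale.
\end{thm}
The proof is in Appendix \ref{appA}.

\subsection{Large Sample Properties}
We begin with a standard property of the likelihood \citep[compare][]{gv,sg}. Appendix \ref{appB} proves the version we need.

\begin{lem}\label{hell}
Let $\mathcal F$ be the class of densities of $G*\mathcal N(0,\Sigma)$, with $G$ on a fixed ball and $\Sigma$ in a fixed compact set of positive definite matrices. For large $n$, uniformly in the true $f\in\mathcal F$, the following has probability at least $1-1/n$: every $f'\in\mathcal F$ whose likelihood is at least that of $f$ satisfies $H(f,f')\le(\log n)^C/\sqrt n$.
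\end{lem}

The next lemma passes from the mixture to its components. It allows the latent measures to spill slightly outside $K$.

\begin{lem}\label{modulus}
Let $\Sigma=I$, $0<t<\kappa$ and $h_n=n^{-1/2+o(1)}$. There are $\delta,c>0$ such that the following holds for large $n$. If $G,G'$ are probability measures on $K^\delta$ whose mixtures satisfy $H(f,f')\le h_n$, then the components defined by the sets $K_j^\delta$ satisfy
\begin{equation}\label{pointwise}
|f_j'-f_j|\le e^{-t\ell_n}f+n^{-c}\quad\text{on }\R^p,\qquad \|f_j'-f_j\|_1\le2e^{-t\ell_n}.
\end{equation}
\end{lem}
\begin{proof}
Choose $t<t_1<\kappa$. As $\delta\downarrow0$, the compact sets $\{g_{K^\delta}\le t_1\}$ decrease to $L_{t_1}$, because $\|P\|_{K^\delta}\to\|P\|_K$ for each $P$. For some $\delta\le1$ they therefore split with respect to the $K_j^\delta$. Theorem \ref{approx} gives real polynomials $P=P_{j,m}$ of degree at most $m$ such that
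\begin{equation}\label{goodP}
\|P-\one_{K_j^\delta}\|_{K^\delta}\le e^{-(t_1-o(1))m},\qquad\text{the coefficients of $P$ have absolute sum at most }C^m.
\end{equation}
The coefficient bound holds because $P$ is bounded on a fixed real ball.

Choose $\eta\in(0,1)$ with $(1-\eta)t_1>t$, and set $m=\lfloor(1-\eta)\ell_n\rfloor$ and $\nu=G'-G$. Then
\begin{equation}\label{split}
|f_j'-f_j|\le e^{-(t_1-o(1))m}(f+f')+|(P\nu)*\phi|.
\end{equation}
Let $F(w)=\int e^{w\cdot z}\nu(dz)=e^{-w\cdot w/2}\int e^{w\cdot x}(f'-f)(x)\,dx$ for $w\in\C^p$. For real $a$, Cauchy--Schwarz gives $\int e^{a\cdot x}|f'-f|\le2h_ne^{|a|^2+M|a|}$. Hence
\[|F(w)|\le2h_ne^{|w|^2/2+M|w|}.\]
The Fourier transform of $(P\nu)*\phi$ at $\omega$ is $e^{-|\omega|^2/2}(P(\nabla)F)(i\omega)$. For $|\omega|\le2\sqrt{\log n}$, apply Cauchy's estimate on the polydisc of radius $\sqrt m$ about $i\omega$. This bounds the transform by
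\[C^mm^{m/2}h_n\exp\{C\sqrt{m\log n}\}=n^{-\eta/2+o(1)}.\]
For larger $\omega$ it is at most $Ce^{-|\omega|^2/2}$, since $P$ is bounded on $K^\delta$. Fourier inversion gives $\|(P\nu)*\phi\|_\infty\le n^{-\eta/2+o(1)}$. The same bound holds for $f'-f$, on taking $P=1$.

The pointwise claim now follows from \eqref{split}. The $L^1$ claim follows because $\int\min\{n^{-c},f+f'\}\le n^{-c/2}$ for large $n$, by the Gaussian tails.
\end{proof}

For lower bounds we match moments. By the Hahn--Banach theorem, if $E_m>0$ there are an index $i$ and a real signed measure $\nu$ on $K$ with
\begin{equation}\label{dual}
|\nu|(K)=1,\qquad\nu(K_i)=E_m,\qquad\int P\,d\nu=0\quad(\deg P\le m).
\end{equation}
Let $\Sigma=N^{-1}I$ and let $G$ be any probability measure on $K$. Move the origin to the mean of $G$. Jensen's inequality gives $G*\phi\ge e^{-NM^2/2}\phi$, and so
\begin{equation}\label{chi}
\int\frac{(\nu*\phi)^2}{G*\phi}\le e^{NM^2/2}\iint e^{Nz\cdot z'}\nu(dz)\nu(dz')\le e^{2NM^2}\Big(\frac{eNM^2}{m}\Big)^m .
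\end{equation}
In the last step, the terms of order at most $m$ in the exponential series integrate to zero. The probability measures $2\nu^+$ and $2\nu^-$ have values of $\pi_i$ that differ by $2E_m$. Le Cam's two-point bound therefore yields, for large $n$,
\begin{equation}\label{lecam}
\Rp\ge E_m/2\quad\text{whenever the right side of \eqref{chi} is }o(1/n).
\end{equation}

\begin{thm}\label{main}
Under A1, for every fixed $\Sigma$,
\[\limsup_{n\to\infty}\frac{\log\Rp}{\ell_n}=\limsup_{n\to\infty}\frac{\log\Rd}{\ell_n}=-\kappa,\]
and the MLE attains this exponent. Both upper limits are limits if A2 holds or if $\kappa=\bar\kappa$.
\end{thm}
\begin{proof}
For each $t<\kappa$, Lemmas \ref{hell} and \ref{modulus} bound the density risk of the MLE by $2ke^{-t\ell_n}+2/n$.

For the lower bound take $N=1$ and $m=\lceil(1+\eta)\ell_n\rceil$ with $\eta>0$. The right side of \eqref{chi} is $n^{-1-\eta+o(1)}$, so \eqref{lecam} applies. As $n$ grows, $m$ takes every large integer value. Apply Theorem \ref{approx} and let $\eta\downarrow0$. For the last assertion use Theorem \ref{limit} or \eqref{easy} instead.
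\end{proof}

When the limit exists and $\kappa<\infty$, the sample size needed for accuracy $\epsilon$ is therefore
\[(1/\epsilon)^{(1/\kappa+o(1))\log\log(1/\epsilon)}.\]
We turn next to the labels.

\begin{thm}\label{labels}
Under A1, for every fixed $\Sigma$, $-2\kappa\le\limsup_n\ell_n^{-1}\log\Rl\le-\kappa$. If the convex hulls of the clusters are pairwise disjoint, the upper limit equals $-2\kappa$. In that case it is a limit if A2 holds or if $\kappa=\bar\kappa$.
\end{thm}
\begin{proof}
The excess risk of the plug-in rule is at most $\sum_j\|\hat f_j-f_j\|_1$, which gives the bound $-\kappa$.

Suppose now that the convex hulls are disjoint and that \eqref{pointwise} holds for the MLE. Put $\epsilon=e^{-t\ell_n}$. If the Bayes label at $x$ is $i$ and $\hat c(x)=j$, then $f_i-f_j\le2k\epsilon f_i+2n^{-c}$ at $x$. Points with $f_i-f_j\le4n^{-c}$ contribute $O(n^{-c/2})$ to the excess risk. At the others, $f_i-f_j\le4k\epsilon f_i$, and so $|\log(f_i/f_j)|\le8k\epsilon$.

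The gradient of $\log(f_i/f_j)$ is a difference of two posterior means, one in each convex hull. Along a separating direction its derivative is thus at least $c$. Consequently $\Pr\{|\log(f_i/f_j)(X)|\le8k\epsilon\}\le C\epsilon$, and the excess risk is $O(\epsilon^2+n^{-c/2})$.

For the lower bound assume $\kappa<\infty$. Take $m=\lceil(1+\eta)\ell_n\rceil$ and $\nu,i$ as in \eqref{dual}. Choose $j$ with $\nu(K_j)<0$, and points $z_i\in K_i$ and $z_j\in K_j$. Let $\nu'=c_1e^{|z|^2/2}\nu$ for a small constant $c_1$. For $a\in[0,1]$ define positive measures
\[G_a=|\nu'|+(1-|\nu'|(K))\{a\delta_{z_i}+(1-a)\delta_{z_j}\},\qquad G_a^\pm=G_a\pm\nu'.\]
We have
\[|\nu'*\phi|(x)=c_1\phi(x)\Big|\int e^{x\cdot z}\nu(dz)\Big|\le\phi(x)\frac{(M|x|)^me^{M|x|}}{m!},\qquad (G_a*\phi)(x)\ge c\,\phi(x)e^{-M|x|}.\]
Thus $H^2(G_a^+*\phi,G_a^-*\phi)$ and $\nu'(K)^2$ are at most $(C/m)^m=o(1/n)$. Normalizing $G_a^\pm$ to have mass one keeps $H^2=o(1/n)$, and multiplies excess risks by $1+o(1)$.

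Let $D_a=f_i-f_j$ under $G_a$. Under $G_a^\pm$ this difference is $D_a\pm u$, where
\[u=c_1\phi F,\qquad F(x)=\int(\one_{K_i}-\one_{K_j})(z)e^{x\cdot z}\nu(dz).\]
For small $c_1$, the following hold on the unit ball $B$: we have $D_0<-|u|$ and $D_1>|u|$, and every label other than $i,j$ has pointwise excess at least $|u|$. So the two excess risks of any rule sum to at least $\int_B(|u|-|D_a|)_+$. Since $D_a$ is affine in $a$ with slope at most $2$, the average of this integral over $a$ is at least $\frac12\int_Bu^2$. Choose an $a$ that does at least as well as the average.

It remains to bound $\int_Bu^2$. We have $F(0)\ge E_m$, and $F$ is within $(C/m)^m$ of a polynomial $P$ of degree $m$ on $B$. Nikolskii's inequality $\|P\|_B\le Cm^p\|P\|_{L^2(B)}$ and Le Cam's bound give
\[\Rl\ge cm^{-2p}E_m^2-o(1/n).\]
We conclude as in Theorem \ref{main}.
\end{proof}

\subsection{Small Noise}
The noise level does not appear in $\kappa$. It enters the rate when the gaps between clusters are of order $\sqrt{\log n}$ noise standard deviations. Let $d_{\min}$ be the smallest distance between two clusters.

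\begin{thm}\label{small}
Assume A1 and let $\Sigma=(\tau/\log n)I$ with $\tau>0$ fixed. Then
\[\limsup_{n\to\infty}\frac{\log\Rp}{\log n}=-\gamma(\tau),\qquad\gamma(\tau)=\min\Big\{\frac12,\frac{\kappa_\tau}{\tau}\Big\},\]
and the limit exists under A2. The function $\gamma$ is positive and nonincreasing, equals $1/2$ for $\tau\le d_{\min}^2/4$, and satisfies $\gamma(\tau)\log\tau\to\kappa$ as $\tau\to\infty$.
\end{thm}
\begin{proof}
Put $N=\log n/\tau$ and $T\psi(\zeta)=\int\psi(x)\phi(x-\zeta)dx$ for $\zeta\in\C^p$. Every polynomial $P$ equals $T\psi$ for a polynomial $\psi$. For real $z$, the identity of \citet{barg} reads
\begin{equation}\label{sb}
\E|\psi(z+\varepsilon)|^2=(N/\pi)^p\int_{\C^p}|P(\zeta)|^2e^{-N|\zeta-z|^2}d\zeta .
\end{equation}
(Both sides equal $\sum_\alpha N^{-|\alpha|}|\partial^\alpha P(z)|^2/\alpha!$.) By Theorems \ref{approx} and \ref{limit}, the first assertion follows from
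\begin{equation}\label{sandwich}
cN^{-p/2}E^\tau_{\lceil N\rceil+1}\le\Rp\le CN^{p/2}E^\tau_{\lfloor N\rfloor-2}.
\end{equation}

\emph{Upper bound in \eqref{sandwich}.} Let $m=\lfloor N\rfloor-2$. By the convergence of Taylor series proved in Theorem \ref{approx}, some polynomial $P=T\psi$ has both $\|P-\one_{K_j}\|_K$ and $|P|_{m+1}$ at most $3E_m^\tau$. For $z\in K$ we have $d(\zeta)\le|\zeta-z|$. Since $N-m-1\ge1$ and $e^{N\tau}=n$, the quantity \eqref{sb} is at most $9nN^p(E_m^\tau)^2$. The sample mean of $\operatorname{Re}\psi$ has the required risk.

\emph{Lower bound in \eqref{sandwich}.} Let $G_*$ be uniform on a $1/N$-net of $K$ with at most $CN^p$ points, and let $f_*=G_*\!*\phi$. Cauchy--Schwarz gives $|T\psi(\zeta)|^2\le e^{N|\zeta-z|^2}\E|\psi(z+\varepsilon)|^2$. Choosing the net point $z$ nearest to $\zeta$, we find for $m=\lceil N\rceil+1$ that
\[|T\psi|_m\le CN^{p/2}n^{-1/2}\|\psi\|_{L^2(f_*)}.\]
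Hence $E_m^\tau\le CN^{p/2}\max_j\rho_j$, where, with $\psi$ real,
\[\rho_j=\inf_\psi\big\{\|T\psi-\one_{K_j}\|_K+n^{-1/2}\|\psi\|_{L^2(f_*)}\big\}.\]
This is the distance from $(\one_{K_j},0)$ to the subspace $\{(T\psi,\psi)\}$ of $C(K)\oplus L^2(f_*)$, in the displayed norm. The Hahn--Banach theorem gives a signed measure $\nu$ with
\[|\nu|(K)\le1,\qquad\int(\nu*\phi)^2/f_*\le1/n,\qquad\nu(K_j)=\rho_j.\]
In particular $|\nu(K)|\le n^{-1/2}$. Put $\nu_0=\nu-\nu(K)G_*$ and $s=\nu_0^+(K)\le1$. The mixtures generated by $\nu_0^\pm/4+(1-s/4)G_*$ have $\chi^2$-divergence at most $1/(12n)$. So $\Rp\ge c(\rho_j-n^{-1/2})$. Also $\Rp\ge cn^{-1/2}$, since this holds even when $Z$ is observed. Therefore $\rho_j\le C\Rp$, as required.

\emph{Properties of $\gamma$.} Monotonicity holds because the statistician can add noise. Assigning each point to the nearest cluster gives $\gamma(\tau)\ge\min\{1/2,d_{\min}^2/(8\tau)\}$.

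Now fix $\eta\in(0,1)$ and $t_1<\kappa$, and let $\tau$ be large. Take $P$ from \eqref{goodP} with $m=\lfloor(1-\eta)\log n/\log\tau\rfloor$. Then \eqref{sb} is at most $C^m(1+m/N)^m\le n^{1-\eta/2}$, with $C$ independent of $\tau$. Thus
\[\gamma(\tau)\ge\min\{(1-\eta)t_1/\log\tau,\ \eta/4\}.\]
With $m=\lceil(1+\eta)\log n/\log\tau\rceil$, the right side of \eqref{chi} is $o(1/n)$. So \eqref{lecam} and Theorem \ref{approx} give $\gamma(\tau)\le(1+\eta)\kappa/\log\tau$. Let $\tau\to\infty$, and then $\eta\downarrow0$ and $t_1\uparrow\kappa$.
\end{proof}

\section{Extension to Ellipsoids and Unknown Shapes}\label{ell}
\subsection{Algebraic Clusters}\label{alg}
Let $V_j$ now denote the \emph{complexification} of $K_j$, the smallest algebraic subset of $\C^p$ containing it. By an ellipsoid we mean the real zero set of
\[q_j(x)=(x-\mu_j)^\top A_j(x-\mu_j)-1,\qquad A_j\succ0,\quad p\ge2.\]
PEA uses diagonal $A_j$.

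\begin{thm}\label{geom}
Assume A1 and let $\Sigma$ be fixed.
\begin{enumerate}
\item[(i)] Let the clusters be semialgebraic. If the $V_j$ are pairwise disjoint, then $\Rp\asymp n^{-1/2}$ and $\Rd=n^{-1/2+o(1)}$. Otherwise $\bar\kappa<\infty$, and both risks are $e^{-\Theta(\ell_n)}$.
\item[(ii)] If $V_i\cap V_j$ is finite for all $i\ne j$, then $\kappa=\bar\kappa$.
\item[(iii)] Let the clusters be ellipsoids. The $V_j$ are pairwise disjoint if and only if all centers coincide and all $A_j$ are proportional. Given the centers and the $A_j$ up to scale, A2 holds for almost every choice of scales.
\item[(iv)] Let the clusters be ellipsoids, with either $p=2$ or $A_1\preceq\dots\preceq A_k$. Then
\begin{equation}\label{formula}
\sinh\kappa=\sinh\bar\kappa=\min_{i\ne j}\ \inf_{x+\mathrm iy\in V_i\cap V_j}\ \max\{y^\top A_iy,\ y^\top A_jy\}^{1/2}.
\end{equation}
In particular, for spheres of radii $r_j$ with $D_{ij}=|\mu_i-\mu_j|$,
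\[\cosh\kappa=\min_{i\ne j,\ r_i\le r_j}\frac{|D_{ij}^2+r_i^2-r_j^2|}{2D_{ij}r_i},\]
where a concentric pair contributes $\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) If the $V_j$ are disjoint, the Nullstellensatz gives a polynomial $P$ equal to $\one_{K_j}$ on $K$, which we may take to be real. Writing $P=T\psi$, the sample mean of $\psi$ is unbiased for $\pi_j$ and has variance $O(1/n)$. The proof of Lemma \ref{modulus}, applied on $K$ with this fixed $P$, bounds the density risk of the MLE by $n^{-1/2+o(1)}$. The lower bound $cn^{-1/2}$ holds even without noise.

For the other case, let $V$ be an irreducible component of some $V_j$. The semialgebraic set $K_j\cap V$ is Zariski dense in $V$, so its real dimension is $\dim_\C V$. It thus contains a totally real submanifold of that dimension in the smooth part of $V$, and is non-pluripolar in $V$. By Sadullaev's theorem, $g_j$ is finite on $V_j$. Any point common to two of the $V_j$ then shows that $\bar\kappa<\infty$. The claim follows from \eqref{easy}, \eqref{lecam} and Theorem \ref{main}.

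(ii) Let $t<\bar\kappa$. The compact sets $\{g_j\le t\}$ are disjoint. By \eqref{drop}, $L_t$ is their union together with some of the finitely many intersection points. Hence it splits.

(iii) We first show that $V_j=\{q_j=0\}$ and that
\begin{equation}\label{gell}
g_j(x+\mathrm iy)=\arcsinh\sqrt{y^\top A_jy}\quad\text{on }V_j,\qquad g_j=\infty\quad\text{elsewhere}.
\end{equation}
By affine invariance, consider the unit sphere. A solution of $z\cdot z=1$ has the form $e_1\cosh s+\mathrm ie_2\sinh s$, with $s\ge0$ and $e_1,e_2$ real and orthonormal. On the great circle through $e_1$ and $e_2$, a polynomial $P$ of degree $m$ is a trigonometric polynomial of degree at most $m$. So $|P(z)|\le e^{ms}\|P\|_{K_j}$, and equality holds for $P(z)=(e_1\cdot z-\mathrm ie_2\cdot z)^m$. Off the quadric, use large multiples of $q_j$. This proves both statements.

If $V_i\cap V_j=\emptyset$, then on each such circle for $K_i$, the function $q_j$ is a real trigonometric polynomial without complex zeros, and hence is constant. So $q_j$ is constant on $K_i$, which means that $q_j=\alpha q_i+\beta$ for constants $\alpha,\beta$. The converse is immediate.

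For every set $S$ of indices, the critical values of $(q_j)_{j\in S}:\C^p\to\C^S$ lie in a proper algebraic subset. Rescaling the ellipsoids amounts to varying the real levels of the $q_j$. Together with \eqref{gell}, this gives A2 for almost all scales.

(iv) By \eqref{gell}, the right side of \eqref{formula} is $\sinh\bar\kappa$. For $p=2$, distinct smooth conics meet in finitely many points, so (ii) applies. In the ordered case, Appendix \ref{appC} shows that $g_K=\min_jg_j$. Then $L_t$ splits for every $t<\bar\kappa$.

For two nonconcentric spheres, $x+\mathrm iy\in V_i\cap V_j$ means that $|x-\mu_l|^2-|y|^2=r_l^2$ and $(x-\mu_l)\cdot y=0$ for $l=i,j$. Thus $x$ lies on a hyperplane at distance $a=|D_{ij}^2+r_i^2-r_j^2|/(2D_{ij})$ from $\mu_i$, and $a>r_i$ because the real spheres are disjoint. So $|y|^2\ge a^2-r_i^2$. Equality is attained with $x$ on the line of centers and $y$ orthogonal to it.
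\end{proof}

\paragraph{The examples of Section \ref{motiv}.}
Rescale the first arc to $\{x^2+y^2=1,\ y\ge a\}$, where $a=1/\sqrt2$. On the complex circle, a polynomial of degree $m$ is $P_0(y)+xP_1(y)$. If it is bounded by one on the arc, then $P_0$ and $(1-y^2)P_1^2$ are bounded by one on $[a,1]$. The polynomial is therefore at most $2e^{mg_{[a,1]}(y)}$. Taking powers gives $g_1\le g_{[a,1]}(y)$, and polynomials in $y$ give equality.

The second circle is shifted by $2/3$, so the crossings are at height $1/3$ relative to the first center and $-1/3$ relative to the second. Part (ii) gives $\cosh\kappa=(5/3+a)/(1-a)$, as claimed.

The claims about circles follow from (i), (iii) and (iv). For the solid discs, projection and restriction to the line of centers show that $E_m$ is the same as for the intervals $\pm[a_-,a_+]$, where $a_\pm=D/2\pm r$. Their extremal function is $\frac12g_{[a_-^2,a_+^2]}(z^2)$. Its sublevel sets merge at $z=0$, at level $\frac12\log(D/2r)$.

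\paragraph{Finite smoothness does not help.}
For ellipsoids, let $G_*$ be the average of the affine images of the uniform law on the sphere, and fix an integer $s\ge1$. Let $u$ be the residual of the $L^2(G_*)$ projection of $\one_{K_i}$ on polynomials of degree $m$, with $i$ attaining $E_m>0$. On each ellipsoid $u$ is a polynomial of degree at most $m$. The inequalities of Nikolskii and Bernstein give $\|u\|_K\le Cm^p\|u\|_{L^2(G_*)}$ and $\|u\|_{C^s}\le Cm^s\|u\|_K$.

The measure $\nu=m^{-s-1}uG_*/\|u\|_K$ thus satisfies \eqref{chi} and $\nu(K_i)\ge cm^{-s-1-2p}E_m$. Testing $G_*$ against $G_*+\nu$ shows that the exponent in Theorem \ref{main} is unchanged when the latent density is restricted to any fixed $C^s$ neighborhood of that of $G_*$.

\subsection{Unknown Shapes}
When the shapes are unknown, they must carry enough mass to be located. Fix a measure $G_\circ$ on $K$ with $G_\circ(K)<1$, and consider latent laws $G\ge G_\circ$. We treat two settings. The estimator does not know $G_\circ$ in either.
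\begin{itemize}
\item[B1] The clusters are connected, and $G_\circ(B(z,r))\ge c_0r^{a_0}$ for some $c_0,a_0>0$ and all $z\in K$, $r\le1$. Only $\Sigma$ and a ball containing $K$ are known. The estimator is Algorithm \ref{algo}.
\item[B2] The clusters are ellipsoids, and $G_\circ$ dominates a positive multiple of surface measure on a nonempty open part of each. Only $k$ and a compact set $\Theta$ containing $\theta=((\mu_j,A_j)_j,\Sigma)$ are known, with all matrices in $\Theta$ positive definite. The estimator is the joint MLE over $\Theta$ and over $k$ measures of total mass one, one on each fitted ellipsoid.
\end{itemize}

\begin{thm}\label{adapt}
Assume A1 and either B1 or B2, and let $t<\kappa$. For large $n$, uniformly over $G\ge G_\circ$, with probability at least $1-1/n$ the estimator returns $k$ clusters and, after relabeling,
\[\sum_j\|\hat f_j-f_j\|_1\le e^{-t\ell_n}.\]
Under B2, also $|\hat\theta-\theta|\le(\log n)^C/\sqrt n$ on this event. No estimator has the displayed guarantee for any $t>\kappa$, even if it knows the shapes and $\Sigma$.
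\end{thm}
\begin{proof}
We work on the event of Lemma \ref{hell}. Constant factors are absorbed by increasing $t$ slightly.

\emph{Setting B1.} For Gaussian mixtures with latent measures on a fixed ball, Theorem 2 of \citet{nguyen} bounds the Wasserstein distance by $C(\log(1/v))^{-1/2}$, where $v$ is the (small) total variation distance between the mixtures. Hence $w=W_1(\tilde G,G)\le C/\sqrt{\log n}$. For every $x$,
\[G(B(x,r))-w/r\le\tilde G(B(x,2r))\le G(B(x,3r))+w/r .\]
For large $n$, the centers selected in Step 2 therefore include all of $K$ and lie in $K^{3r}$. Every selected ball $B(x,3r)$ meets $K$. As the clusters are connected, $\hat K$ has exactly $k$ components, and $K_j\subset\hat K_j\subset K_j^{6r}$.

The true $G$ is feasible in Step 3, so Lemma \ref{hell} applies to $\hat G$. Eventually $6r\le\delta$, and Lemma \ref{modulus} finishes the proof.

\emph{Setting B2.} Write $H=H(\hat f,f)$ and $\Delta=|\hat\theta-\theta|$, using the best labeling. We show that $\Delta\le CH$ when $H$ is small.

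First, $\Delta\to0$ as $H\to0$, uniformly in $G\ge G_\circ$. By compactness it suffices to consider $H=0$. The cumulant generating function of $X$ is $\frac12w^\top\Sigma w+O(|w|)$, so the covariances agree, and then so do the latent laws. Thus $\hat q=\prod_j\hat q_j$ vanishes on an open part of each true ellipsoid. By analyticity, one of its factors vanishes on that whole ellipsoid. The two lists of ellipsoids therefore coincide.

Next let $\Xi=\hat\Sigma-\Sigma$ and $q=\prod_jq_j$. Moments of $\hat f$ and $f$ of bounded order differ by $O(H)$. So for polynomials $P$ of bounded degree and with bounded coefficients,
\begin{equation}\label{mom}
\int P\,d\hat G=\int e^{-\frac12\nabla^\top\Xi\nabla}P\,dG+O(H).
\end{equation}
The polynomial $\hat q$ vanishes on the support of $\hat G$ and is $O(\Delta)$ on $K$. If $\Xi\ne0$, take $P=\hat q^2\,\nabla q^\top\Xi\nabla q/|\Xi|$ in \eqref{mom} to obtain
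\[|\Xi|^{-1}\int(\nabla q^\top\Xi\nabla q)^2dG=O(H+\Delta^2).\]
The gradient of $q$ does not vanish on $K$, and its directions fill an open set on any open part of an ellipsoid. The integral is thus at least $c|\Xi|^2$. Hence $|\Xi|=O(H+\Delta^2)$.

If $\Delta>0$, taking $P=\hat q(\hat q-q)/\Delta$ now gives $\int\hat q^2dG\le C\Delta(H+\Delta^2)$. On $K_j$, the factors of $\hat q$ other than $\hat q_j$ are bounded away from zero. The only quadratics vanishing on an open part of $K_j$ are multiples of $q_j$, and $(\mu_j,A_j)$ is a smooth function of the line spanned by $q_j$. Consequently
\[\int\hat q^2dG\ge c\sum_j|(\hat\mu_j,\hat A_j)-(\mu_j,A_j)|^2.\]
Combining these bounds gives $\Delta^2\le C\Delta(H+\Delta^2)$, so $\Delta\le CH$.

Finally, move each fitted latent measure to its true ellipsoid by the map $z\mapsto\mu_j+A_j^{-1/2}\hat A_j^{1/2}(z-\hat\mu_j)$, and replace $\hat\Sigma$ by $\Sigma$. By convexity, this changes the mixture by $O(\Delta)$ in Hellinger distance and each component by $O(\Delta)$ in $L^1$. Lemma \ref{modulus} applies to the result.

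\emph{Optimality.} Use the hypotheses $G_\circ+2(1-G_\circ(K))\nu^\pm$ in the proof of Theorem \ref{main}. They remain indistinguishable, and their components differ by at least $cE_m$. Under any other labeling, the components differ by at least a positive constant. This follows from compactness, the injectivity of Gaussian convolution, and $G_\circ(K_j)>0$.
\end{proof}

\section{Conclusion}\label{con}
For disjoint compact clusters under fixed Gaussian noise, one number from complex analysis gives the best exponent for recovering proportions and densities. For the model behind PEA, shapes and clusters behave very differently. Under B2, the ellipsoids and the noise covariance are recovered at a nearly parametric rate. The proportions admit no polynomial rate unless the ellipsoids are concentric dilates.

The results keep the dimension and the shapes fixed. They do not quantify the $o(1)$ terms, and they make no claim about the cost of maximizing the likelihood. We have not shown that the upper limit in Theorem \ref{main} is a limit for every semialgebraic configuration. It would also be useful to evaluate $\kappa_\tau$ in closed form for spheres.

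\appendix
\section{Proof of Theorem \ref{limit}}\label{appA}
The idea is that an approximant which is too accurate must be nearly constant along a connected set joining two clusters.

If $\kappa\ge b$, the result follows from Theorem \ref{approx} and, in the Gaussian scale, from $E_m\ge e^{-bm}/2$. Otherwise fix $\kappa<t<t'<b$. Some component $\Gamma$ of $L_t$ meets two clusters, say $K_1$ and $K_2$. Suppose that $E_m<e^{-t'm}$ for infinitely many $m$. Along these $m$, choose $W_m\in\A_m$ with
\[\max\{\|W_m-\one_{K_1}\|_K,|W_m|_m\}\le e^{-t'm}.\]
Call $z,z'\in\Gamma$ equivalent if $W_m(z)-W_m(z')\to0$. Points of $K_1$ are not equivalent to points of $K_2$. We will contradict the connectedness of $\Gamma$ by showing that every equivalence class is open in $\Gamma$.

\paragraph{Bounds near the clusters.}
Fix $\eta>0$. We have $|W_m|\le e^{Cm}$ on each bounded subset of $V_j$. Moreover, on a fixed neighborhood of $K_j$ in $V_j$,
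\begin{equation}\label{near}
|W_m-\one_{\{j=1\}}|\le3e^{-(t'-\eta)m}.
\end{equation}
In the polynomial scale, both bounds follow from the continuity of $g_j$ on $V_j$. In the Gaussian scale, the first is immediate and holds on bounded subsets of $\C^p$. Hence a Taylor polynomial of degree $O(m)$ is within $e^{-t'm}$ of $W_m$ near $K$. Applying the polynomial argument to it gives \eqref{near}.

\paragraph{Reduction to one intersection.}
For a set $S$ of indices put $K_S=\bigcup_{j\in S}K_j$ and $V_S=\bigcap_{j\in S}V_j$. Let $\Gamma_S$ consist of the points of $\Gamma$ that lie in $V_j$ exactly for $j\in S$. Inequality \eqref{drop} holds with $K'=K_S$ on $\Gamma_S$, and by continuity on its closure. Taking $U=1$ and $m=1$ shows that $\Gamma_\emptyset$ is empty, since $t<b$.

There are finitely many $S$. It therefore suffices to prove, for $z\in\overline{\Gamma_S}$, that $W_m(z')-W_m(z)\to0$ for all $z'$ in a neighborhood of $z$ in $V_S$.

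By A2 and Cramer's rule, there are polynomial vector fields $v_1,\dots,v_l$ that annihilate every $h_{ji}$ with $j\in S$ and form a basis of the tangent space of $V_S$ at $z$. If $l=0$, then $z$ is isolated in $V_S$ and we are done. Otherwise let $D$ bound their degrees. For $s\in\C^l$, put $v_s=\sum_is_iv_i$ and let $\Phi_s$ be its flow at time one. The flow preserves each $V_j$ with $j\in S$. As $s$ ranges over any small ball about zero, $\Phi_s(z)$ covers a neighborhood of $z$ in $V_S$.

\paragraph{Comparison along the flow.}
Consider the truncated Lie series
\[U_m=\sum_{1\le i\le\eta m}\frac{v_s^iW_m}{i!}.\]
For some $\rho>0$ and all $y\in K_S\cup\{z\}$, the function $s\mapsto W_m(\Phi_s(y))$ is holomorphic and bounded by $e^{Cm}$ on $|s|\le\rho$. Cauchy's estimate gives
\begin{equation}\label{lie}
|W_m(\Phi_s(y))-W_m(y)-U_m(y)|\le2e^{Cm}(|s|/\rho)^{\eta m}\le e^{-t'm}
\end{equation}
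for $|s|\le\rho'$, where $\rho'>0$ depends on $\eta$ but not on $m$. After reducing $\rho'$, \eqref{near} and \eqref{lie} give $\|U_m\|_{K_S}\le5e^{-(t'-\eta)m}$.

We next show that, with $m'=\lceil(1+C_1\eta)m\rceil$ and $C_1$ independent of $\eta$,
\[U_m\in\A_{m'},\qquad|U_m|_{m'}\le me^{-(t'-\eta)m}.\]
In the polynomial scale this holds with $C_1=D$. In the Gaussian scale, run the flow of $v_s$ from $\zeta$ for complex times of modulus at most $(1+|\zeta|)^{-D-1}$. It moves $\zeta$ by at most $C\rho'/(1+|\zeta|)$, and so changes $Q$ by at most $\eta$ if $\rho'$ is small. For $\eta\le1$, Cauchy's estimate yields
\[|U_m(\zeta)|\le m(1+|\zeta|)^{(D+1)\eta m}e^{-(t'-\eta)m}e^{mQ(\zeta)}.\]
It remains to choose $C_1$ with $(D+1)\log(1+|\zeta|)\le C_1Q(\zeta)$ everywhere.

Now \eqref{drop} gives $|U_m(z)|\le5me^{tm'-(t'-\eta)m}$. This tends to zero if $\eta$ was chosen small enough. By \eqref{lie}, $W_m(\Phi_s(z))-W_m(z)\to0$ for all $|s|\le\rho'$, which is the required contradiction. Thus $E_m\ge e^{-t'm}$ for all large $m$. Letting $t'\downarrow\kappa$ completes the proof. \qed

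\section{Proof of Lemma \ref{hell}}\label{appB}
Let $B=B(0,\log n)$. Every member of $\mathcal F$ is at least $e^{-C\log^2n}$ on $B$ and has mass at most $e^{-c\log^2n}$ outside $B$. It also extends to an entire function bounded by $Ce^{C|\zeta|^2}$. Its Taylor polynomial of degree $\lceil\log^3n\rceil$ therefore approximates it on $B$ within $e^{-\frac12\log^3n}$.

These polynomials form a bounded set, for $\|\cdot\|_B$, in a space of dimension at most $(\log n)^C$. A volume argument gives $\mathcal F_n\subset\mathcal F$ with $\log|\mathcal F_n|\le(\log n)^C$, such that each $f'\in\mathcal F$ has a representative $f''\in\mathcal F_n$ with $|f'/f''-1|\le n^{-2}$ on $B$. In particular $H(f',f'')\le1/n$.

With probability $1-o(1/n)$, all observations lie in $B$. On that event, if $f'$ has at least the likelihood of $f$, then $\prod_if''(X_i)/f(X_i)\ge1/2$. For a fixed $f''$, Markov's inequality applied to the square root bounds the probability of this by $\sqrt2e^{-nH^2(f,f'')/2}$. A union bound over $\mathcal F_n$ finishes the proof. \qed

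\section{The Extremal Function of Ordered Ellipsoids}\label{appC}
We prove that $g_K=\min_jg_j$ when $A_1\preceq\dots\preceq A_k$. The inequality $\le$ is clear, and we use induction on $k$, starting from the trivial case $k=1$.

Put $K'=\bigcup_{j<k}K_j$ and $h=\prod_{j<k}q_j$. Where $h\ne0$, \eqref{drop} gives $g_K=g_k$. Where $h=0$, the induction hypothesis and \eqref{gell} give $g_{K'}=\min_{j<k}g_j\le g_k$. It remains to show that $g_K\ge g_{K'}$ on $\{h=0\}$.

For compact $S\subset\R^p$, let $\tilde S=\{(\lambda,\lambda x):|\lambda|=1,\ x\in S\}\subset\C^{p+1}$, and let $\mathcal H(S)$ be its polynomial hull. Since $\tilde S$ is circled, homogeneous polynomials determine the hull. So for $\lambda\ne0$,
\[(\lambda,\lambda z)\in\mathcal H(S)\iff|\lambda|\le e^{-g_S(z)}.\]
If $\tilde h$ is the homogenization of $h$, the argument for \eqref{drop} gives $\mathcal H(K)\subset\mathcal H(K_k)\cup\{\tilde h=0\}$.

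Suppose that $h(z)=0$ and $g_K(z)<g_{K'}(z)$. After taking a power, we find $P$ of degree at most $m$ with $\|P\|_{K'}\le1$ and $|P(z)|>e^{(m+1)g_K(z)}$. Define the polynomial
\[F(\lambda,w)=\lambda^{m+1}P(w/\lambda).\]
Then $|F|\le1$ on $\tilde K'$. Also $|F|\le1$ on $\mathcal H(K_k)\cap\{\tilde h=0\}$: it vanishes when $\lambda=0$, and for $\lambda\ne0$ we use $g_{K'}\le g_k$ on $\{h=0\}$.

On the other hand, $|F(w_0)|>1$ at the point $w_0=e^{-g_K(z)}(1,z)$ of $\mathcal H(K)\cap\{\tilde h=0\}$. Choose $1<a<|F(w_0)|$ and set
\[O=\{w\in\mathcal H(K)\setminus\mathcal H(K_k):|F(w)|>a\}.\]
This set contains $w_0$ and is relatively open in $\mathcal H(K)$. Its closure lies in $\{\tilde h=0,\ |F|\ge a\}$, and so misses both $\mathcal H(K_k)$ and $\tilde K'$. In particular the closure misses $\tilde K$, and $|F|=a$ on the relative boundary of $O$. This contradicts Rossi's theorem. \qed

\end{document}
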